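# Generic Readouts Are Expensive to Reset: The Cost of Error Correction in Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A network computing in superposition holds $F$ sparse Boolean features in $d<F$ dimensions and must remove the error that accumulates in their linear readout. A *reset* does so for every state whose readout is within $\varepsilon$ of a sparse Boolean vector. We determine what resets of random codes cost, up to logarithmic factors. For an i.i.d. code read by its transpose, the cost is $\widetilde\Theta(\varepsilon Fd)$ weights. A budget of $\widetilde O(d^2)$ weights therefore fails beyond $F\approx d^{3/2}$, and the pseudoinverse readout has the same limit. Another readout of the same code, with cross-talk of the same order, costs only $\widetilde O(\varepsilon^2Fd)$, and no near-floor readout does better. This gives optimal tolerance $\sqrt{d/F}$ and capacity $d^2$.

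Designed codes escape both limits. At every polynomial load, a constant-depth ReLU network with $\widetilde O(d)$ weights restores the state exactly from an error polynomially larger than the rank–trace floor. The construction proves the robust threshold reset conjecture of Borobia, Seguí-Mas and Tormo-Carbó. Sparsity is constant throughout, and all guarantees are worst-case over the input.

## 1 Introduction

Linear readout of an overcomplete code has cross-talk of order at least $d^{-1/2}$. Computation adds further error, so a deep computation needs a step that removes it. Hänni et al. (2024) build such a step and reach $F\approx d^{3/2}$ features. Adler and Shavit (2024) keep their states exact and reach $F\approx d^2$.

Borobia et al. (2026) attribute this difference to the invariants that the two constructions maintain. They note that $d^{3/2}$ is known only as a limit of one template. They also conjecture that a module of width $\widetilde O(d)$ can remove an *arbitrary* readout error of order $\sqrt{d/F}$ at nearly quadratic load.

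**The result in brief.** The conjecture is true, yet it fails for a random code with either standard readout. For those readouts $d^{3/2}$ is an information-theoretic barrier. Choosing the readout moves the barrier to $d^2$, and the conjectured tolerance is then optimal. Choosing the code as well removes the barrier.

### 1.1 Why cross-talk does not determine the cost

Suppose a readout $G$ satisfies $\|Gx-b\|_\infty\le\varepsilon$. Then

$$|a^\top Gx-a^\top b|\le \tfrac14\qquad\text{whenever}\qquad \|a\|_1\le \tfrac1{4\varepsilon}. \tag{1}$$

A module can therefore trust sums of about $1/\varepsilon$ rows of $G$. Covering all features takes about $\varepsilon F$ such sums. For a generic readout, we show that no module can do substantially better than store them.

The sums can also be prescribed, because a change in one sum is spread over $1/\varepsilon$ rows and adds little cross-talk. Our constructions use this freedom to make the trusted measurements cheap to evaluate.

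### 1.2 Contributions

Table 1 compares three near-floor interfaces. It suppresses logarithmic factors and concerns networks with polynomially bounded weights and polylogarithmic depth.

**Table 1. The cost of a reset.**

| interface | weights | tolerance with $d^2$ weights | largest load |
|---|---|---|---|
| i.i.d. code, tied readout | $\Theta(\varepsilon Fd)$ | $d/F$ | $d^{3/2}$ |
| i.i.d. code, best readout | $\Theta(\varepsilon^2Fd)$ | $\sqrt{d/F}$ | $d^2$ |
| designed code and readout | $O(d)$ | at least $d^{-1/2+\delta}$ | any polynomial |

1. **The $d^{3/2}$ barrier is real for generic readouts.** The bound holds for any class of modules described by finitely many bits. It covers the pseudoinverse and small random perturbations of designed readouts (Theorem 5, Corollary 6).
2. **The conjectured tolerance is the optimum for a generic code.** We prove matching bounds over all near-floor readouts (Theorem 9).
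3. **Every near-floor code can be reset at nearly quadratic load.** After a change of readout, $\widetilde O(d)$ neurons suffice (Theorem 13).
4. **The conjecture holds with exact output and constant depth.** The construction continues beyond quadratic load, and it supports computation with adversarial errors between stages (Theorem 14, Corollaries 15 and 16).

### 1.3 Scope

A reset must work on every state that satisfies the readout promise. Errors enter between modules, whose internal arithmetic is exact. A reset of a random or arbitrary code writes its output in a separate near-floor code. The designed reset returns to its input code and can be iterated.

## 2 Problem setting and notation

Fix integers $s\ge1$ and $A\ge2$. We assume that $d$ is sufficiently large and that

$$d<F\le d^A,\qquad d^{-1/2}\le\varepsilon\le2^{-s-3}.$$

Constants $c,C>0$ depend only on $s$ and $A$ and may change between occurrences. Tildes hide powers of $\log d$.

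**Table 2. Notation.**

| symbol | meaning |
|---|---|
| $[F]=\{0,\dots,F-1\}$ | feature names, written in $m=\lceil\log_2F\rceil$ bits |
| $\Phi\in\mathbb R^{d\times F}$, $G\in\mathbb R^{F\times d}$ | code with columns $\phi_j$, readout with rows $g_j^\top$ |
| $b\in\{0,1\}^F$ | state with at most $s$ active features |
| $\mu(G,\Phi)$ | cross-talk: the largest absolute entry of $G\Phi-I$ |
| $\mu_*$ | $\sqrt{(\log F)/d}$ |
| $\Sigma=\Phi\Phi^\top$, $h_j=\phi_j^\top\Sigma^{-1}\phi_j$ | frame operator and leverage |
| $G^\star=\operatorname{diag}(h_j^{-1})\Phi^\top\Sigma^{-1}$ | gain-calibrated pseudoinverse |

The rank–trace floor gives $\mu(G,\Phi)=\Omega(d^{-1/2})$ for $F\ge2d$. We call a readout *near-floor* if $\mu(G,\Phi)=\widetilde O(d^{-1/2})$.

An *i.i.d. code* has independent $N(0,1/d)$ entries. For $F\ge4d$, the standard bounds on Gaussian singular values and random projections (Davidson and Szarek, 2001; Dasgupta and Gupta, 2003) give, with probability $1-o(1)$,

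$$\tfrac14\sqrt{F/d}\le\sigma_{\min}(\Phi)\le\sigma_{\max}(\Phi)\le2\sqrt{F/d},\qquad \max_j\Big|\frac d{Fh_j}-1\Big|\le C\mu_*. \tag{2}$$

A *character code* has entries $\Psi_{tj}=d^{-1/2}(-1)^{\langle\alpha_t,j\rangle}$ with $\alpha_t\in\mathbb F_2^m$. For independent uniform $\alpha_t$, Hoeffding's inequality and a union bound give $\mu(\Psi^\top,\Psi)\le3\mu_*$ with positive probability. We fix such a $\Psi$ as the default output code.

**Definition 1 (Resets and detectors).** The *cell* of $b$ is
$$X_b(G,\varepsilon)=\{x\in\mathbb R^d:\|Gx-b\|_\infty\le\varepsilon\}.$$
An *$\varepsilon$-reset* for $G$ maps all of $X_b$ to $\Psi b$, for every $s$-sparse $b$. An *$\varepsilon$-detector* equals $0$ on $X_0$ and $1$ on every $X_{e_j}$. A *$P$-bit class* is a family of at most $2^P$ Borel maps, fixed before the code or readout is drawn. The member used may depend arbitrarily on that draw.

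Thresholding $\Psi^\top\Psi b$ at $1/2$ returns $b$. Hence a class of resets yields a class of detectors of no greater size.

**Remark 2 (Real weights).** Consider networks of depth $L$ with $n$ nonzero weights and biases, each of magnitude at most $w\ge1$, and a fixed Lipschitz activation. Rounding the weights to a grid of spacing $(wnd)^{-O(L)}$ gives any prescribed inverse-polynomial accuracy on inputs of polynomial norm. Our proofs for i.i.d. codes use only such inputs, with high probability, and threshold the output with a constant margin. They therefore apply with $P=O(nL\log(wnd))$, which includes the wiring.

**Remark 3 (Cells are large for every readout).** Let $\Phi$ have unit columns, with $\mu(G,\Phi)\le\mu$ and $d^{-1/2}\le\mu\le\varepsilon/(2s)$. Each row of $G\Phi$ has norm at most $2\mu\sqrt F$. If $v$ is an isotropic Gaussian vector with $\mathbb E\|v\|^2=\varepsilon^2/(64\mu^2\log F)$, then $\Phi b+\Phi v\in X_b$ with probability at least $1-2/F$. When $\varepsilon/\mu\gg\sqrt{\log F}$, a reset must therefore remove noise much longer than the signal.

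Our constructions are feed-forward ReLU networks with skip connections. Removing the skip connections multiplies their size by $O(\text{depth})$.

## 3 A generic readout stops at $d^{3/2}$

### 3.1 Two random readouts almost never share a detector

A shared detector forces many linear dependencies among the rows of the two readouts. The following rank–trace argument counts how many of these are substantially independent.

**Lemma 4 (Many separated vectors).** Let $v_i\in\mathbb R^{2F}$, $i\in[F]$, satisfy $v_i(i)\ge3/4$ and $\|v_i\|_1\le1/\varepsilon$. There is a sequence of $\lceil\varepsilon F/6\rceil$ of them, each at Euclidean distance greater than $1/4$ from the span of its predecessors.

*Proof.* Choose vectors greedily until every $v_i$ is within $1/4$ of the span $V$ of those chosen. Let
$$\mathcal J=\Big\{j\in[F]:\sum_i|v_i(j)|\le2/\varepsilon\Big\}.$$
By Markov's inequality, $|\mathcal J|\ge F/2$. The matrix $M=(v_i(j))_{i,j\in\mathcal J}$ has absolute row sums at most $1/\varepsilon$ and absolute column sums at most $2/\varepsilon$. Thus $\|M\|_{\rm op}\le\sqrt2/\varepsilon$.

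Let $\Pi$ be the orthogonal projector of $\mathbb R^{\mathcal J}$ onto the restriction of $V$ to these coordinates. Each row of $M\Pi$ is within $1/4$ of the corresponding row of $M$, so $(M\Pi)_{ii}\ge1/2$. Hence
$$F/4\le\operatorname{tr}(M\Pi)\le(\sqrt2/\varepsilon)\dim V,$$
and $\dim V\ge\varepsilon F/6$. ∎

**Theorem 5 (Cost of a generic readout).** Let $G=G_0+\rho Z$, where $G_0$ is fixed with rows of norm at most one, $0<\rho\le1$, and $Z$ has independent $N(0,1/d)$ entries. Put $\Delta=\rho\varepsilon/\mu_*$ and suppose $\Delta\ge8100$. A $P$-bit class contains an $\varepsilon$-detector for $G$ with probability at most
$$Fe^{-d/2}+2^P\Delta^{-\varepsilon Fd/24}.$$

*Proof.* Except with probability $Fe^{-d/2}$, all rows of $G$ have norm at most $3$. Fix one map, and let $\mathcal A$ be the set of readouts with this row bound for which it is a detector. This set is co-analytic and hence measurable. By a union bound over the class, it suffices to prove, for an independent copy $G'$, that
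$$\Pr(G\in\mathcal A)^2=\Pr(G,G'\in\mathcal A)\le\Delta^{-\varepsilon Fd/12}.$$

*Dependencies.* Suppose $G,G'\in\mathcal A$, and stack them as $U\in\mathbb R^{2F\times d}$. For each $i\in[F]$, the cells $X_{e_i}(G,\varepsilon)$ and $X_0(G',\varepsilon)$ are disjoint. So the $\ell_\infty$ distance from $e_i$ to the column space of $U$ is at least $\varepsilon$. By duality there is $a_i\in\mathbb R^{2F}$ with
$$U^\top a_i=0,\qquad a_i(i)=1,\qquad\|a_i\|_1\le1/\varepsilon.$$

*Discretisation.* We use Maurey's sampling argument (Pisier, 1981). Let $n=\lfloor d/\log(4F)\rfloor$, and let $\mathcal N$ consist of all averages of $n$ vectors from $\{\pm e_j/\varepsilon:j\in[2F]\}$. Then $|\mathcal N|\le e^d$.

The vector $a_i$ is the mean of a distribution on these $4F$ vectors. The average $v$ of $n$ independent samples satisfies
$$\mathbb E\big[\|U^\top v\|^2+(v(i)-1)^2\big]\le\frac{9+1}{\varepsilon^2n}=:\eta^2 .$$
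Since $n\ge d/(2\log F)$, we have $\eta\le5\rho/\Delta\le1/4$. Thus some $v_i\in\mathcal N$ has $\|U^\top v_i\|\le\eta$ and $v_i(i)\ge3/4$.

Lemma 4 now gives $u_1,\dots,u_\ell\in\mathcal N$, with $\ell=\lceil\varepsilon F/6\rceil$, such that $\|U^\top u_t\|\le\eta$ for all $t$. Each $u_t$ is more than $1/4$ from the span of its predecessors.

*Probability.* Fix any sequence with this separation property. Conditionally on $U^\top u_1,\dots,U^\top u_{t-1}$, the vector $U^\top u_t$ is Gaussian with covariance $\sigma_t^2I$, where $\sigma_t^2\ge\rho^2/(16d)$. Its density is at most $(16d/(2\pi\rho^2))^{d/2}$. A ball of radius $\eta$ has volume at most $(2\pi e/d)^{d/2}\eta^d$. The conditional probability that $\|U^\top u_t\|\le\eta$ is therefore at most $(4\sqrt e\,\eta/\rho)^d$.

There are at most $e^{d\ell}$ sequences, so
$$\Pr(G,G'\in\mathcal A)\le(4e^{3/2}\eta/\rho)^{d\ell}\le(90/\Delta)^{d\ell}\le\Delta^{-\varepsilon Fd/12}.\qquad∎$$

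The bound also applies to modules that only reduce the error, even when their output readout is supplied free of charge.

**Corollary 6 (The $d^{3/2}$ barrier).** Let $\Phi$ be i.i.d., $F\ge4d$ and $\varepsilon\ge C\mu_*$. Suppose that a $P$-bit class contains the indicated map with probability at least $1/2$.

(a) For an $\varepsilon$-reset for $\Phi^\top$, we have $P\ge c\,\varepsilon Fd\log(\varepsilon/\mu_*)$.

(b) For an $\varepsilon$-reset for $G^\star$, we have $P\ge c\,\varepsilon Fd\log(\varepsilon/\mu_*)-Cd^2\log d$.

(c) Let $\varepsilon'=c\varepsilon/\log d$. For a map $\mathcal R:\mathbb R^d\to[-d^A,d^A]^d$ such that some $S\in[-d^A,d^A]^{F\times d}$ satisfies $\|S\mathcal R(x)-b\|_\infty\le\varepsilon'$ on every $X_b(\Phi^\top,\varepsilon)$, we have $P=\Omega(\varepsilon Fd)$. Here $S$ may depend arbitrarily on $\Phi$.

In each case, $P=\widetilde O(d^2)$ forces $\varepsilon=\widetilde O(d/F)$ and $F=\widetilde O(d^{3/2})$.

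*Proof.* Part (a) is Theorem 5 with $G_0=0$ and $\rho=1$.

For (b), work on the event (2), and round $(d/F)\Sigma$ entrywise to a multiple of $d^{-4}$. The result $\widehat\Sigma$ takes $O(d^2\log d)$ bits. We have
$$G^\star\,\frac dF\Sigma=\operatorname{diag}\Big(\frac d{Fh_j}\Big)\Phi^\top .$$
By (2), the rows of $G^\star$ have norm $O(1)$, and every $x\in X_b(\Phi^\top,\varepsilon/4)$ has norm at most $8\sqrt d$. For such $x$,
$$\|G^\star\widehat\Sigma x-b\|_\infty\le\varepsilon/4+O(\mu_*)+O(d^{-5/2})\le\varepsilon.$$
Precomposition with $\widehat\Sigma$ thus gives an $(\varepsilon/4)$-reset for $\Phi^\top$. Apply Theorem 5 to the enlarged class.

For (c), partition the features into $O(\varepsilon'F)$ sets of size at most $1/(4\varepsilon')$. Sum the rows of $S$ over each set, and round the entries to multiples of $d^{-A-1}/8$. By (1), each rounded sum applied to $\mathcal R(x)$ is within $3/8$ of the number of active features in its set. Testing whether any of them exceeds $1/2$ gives a detector. It uses $O(\varepsilon'Fd\log d)$ additional bits, which is less than half the bound from Theorem 5 when $c$ is small. ∎

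### 3.2 Group tests attain the bound

By a *circuit* we mean a Boolean circuit whose gates are symmetric functions of possibly negated inputs. Such gates include AND, OR, parity and counting. Size is the number of wires.

A gate with $f$ inputs is a piecewise linear function of their sum, and so takes $O(f)$ ReLU weights. Circuits therefore become networks with a constant-factor change in size and depth. We use linear interpolation, so all gate values stay in $[0,1]$ even on fractional inputs.

A *pattern* $\pi$ fixes at most $s$ of the $m$ bits of a name. There are $\widetilde O(1)$ patterns. The *signature* of $b$ consists of the bits $\beta_\pi(b)$, where $\beta_\pi(b)=1$ if and only if some active name matches $\pi$.

**Lemma 7 (From signature to state).** A constant-depth circuit of size $\widetilde O(1)$ lists the active names from $\beta(b)$. For any character code $\Psi$, a constant-depth network with $\widetilde O(d)$ weights maps $\beta(b)$ to $\Psi b$.

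*Proof.* Consider a pattern fixing at most $s-1$ bits. It matches exactly one active name if and only if, at each free position, exactly one of its two extensions has signature bit $1$. These extensions then spell out the name. Every active name arises in this way, since one bit distinguishes it from each other active name.

Use one list slot per pattern, with a flag indicating whether it contains a name. Remove repetitions by pairwise comparison. Each entry of each required column of $\Psi$ is determined by one parity gate. Sum the columns over the flagged slots. ∎

Let $k=2^\kappa$ be the largest power of two with $k\varepsilon\le1/4$. Then $k>1/(8\varepsilon)$ and $\kappa\ge s+1$. Divide $[F]$ into consecutive *groups* of size $k$, of which only the last can be incomplete. Within a group, only the $\kappa$ low bits vary. For a group $H$ define
$$\tau_{H,\pi}(x)=\sum_{j\in H\text{ matching }\pi}(Gx)_j .$$
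Let $\psi$ equal $0$ below $1/4$, equal $1$ above $3/4$, and be linear in between. By (1), on $X_b$ we have

$$\beta_\pi(b)=\psi\Big(\sum_H\psi(\tau_{H,\pi}(x))\Big). \tag{3}$$

**Proposition 8 (A reset for every readout).** Every readout has a constant-depth $\varepsilon$-reset with $\widetilde O(\varepsilon F+d)$ neurons and $\widetilde O(\varepsilon Fd)$ weights.

*Proof.* Compute the $\widetilde O(\varepsilon F)$ linear functionals in (3), then apply Lemma 7. ∎

## 4 The best readout of a generic code stops at $d^2$

For a set $T$ of low bit positions, write $\chi_T(j)=(-1)^{\sum_{l\in T}j_l}$. Let $\mathcal T$ be the family of such sets with $|T|\le s$, and put $J=|\mathcal T|=\widetilde O(1)$. The vectors $\chi_T\mathbf 1_H$, over complete groups $H$ and $T\in\mathcal T$, are orthogonal. Their span contains the indicator vector of every test $\tau_{H,\pi}$ on a complete group.

**Theorem 9 (Cost of a generic code).** Let $\Phi$ be i.i.d. and $F\ge4d$.

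(a) With probability $1-o(1)$, some readout with $\mu(G,\Phi)\le C\mu_*$ has a constant-depth $\varepsilon$-reset with $\widetilde O(\varepsilon^2Fd)$ weights.

(b) Let $d^{-1/2}\le\mu\le\varepsilon/2$. Suppose that, with probability at least $1/2$, a $P$-bit class contains an $\varepsilon$-reset for some readout with $\mu(G,\Phi)\le\mu$. Then
$$P\ge cF\big(\log F+\varepsilon^2/\mu^2\big).$$
For near-floor readouts this is $\widetilde\Omega(\varepsilon^2Fd)$.

*Proof of (a).* Let $\Pi$ project orthogonally onto the span of the vectors $\chi_T\mathbf 1_H$. Its rows have squared norm at most $J/k$. Put $d'=\lceil Jd/k\rceil$, so that $\sqrt d\le d'\le d$. Obtain $\widetilde G$ from $(d/d')\Phi^\top$ by setting all but the first $d'$ columns to zero. Define
$$G=(I-\Pi)\Phi^\top+\Pi\widetilde G.$$
Then
$$G\Phi-I=(I-\Pi)(\Phi^\top\Phi-I)+\Pi(\widetilde G\Phi-I).$$

Both $\Phi^\top\Phi$ and $\widetilde G\Phi$ are Gram matrices $M$ of independent vectors $z_j\sim N(0,I_n/n)$, with $n=d$ and $n=d'$ respectively. For a fixed vector $v$,
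$$v^\top(M-I)e_j=v_j(\|z_j\|^2-1)+\Big\langle\sum_{i\ne j}v_iz_i,\ z_j\Big\rangle .$$
Apply the chi-square tail bound to the first term, and condition on $z_j$ in the second. The total is $O(\|v\|\sqrt{(\log F)/n})$ with probability at least $1-F^{-3}$. Take $v$ to be each row of $I-\Pi$ and of $\Pi$, respectively. A union bound gives
$$\mu(G,\Phi)\le C\sqrt{\frac{\log F}d}+C\sqrt{\frac Jk\cdot\frac{\log F}{d'}}=O(\mu_*).$$

Since $\Pi G=\Pi\widetilde G$, every test on a complete group reads only $d'$ coordinates. These tests use $\widetilde O(Fd'/k)=\widetilde O(\varepsilon^2Fd)$ weights. The incomplete group and Lemma 7 add $\widetilde O(d)$, and $d\le\varepsilon^2Fd$.

*Proof of (b).* Threshold the output against $\Psi^\top$, so that the members of the class return Boolean vectors. On the event (2), any readout of cross-talk at most $\mu$ has
$$\|g_j\|\le\frac{1+\mu\sqrt F}{\sigma_{\min}(\Phi)}\le8\mu\sqrt d.$$
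Let $\xi\sim N(0,I/d)$ be independent of $\Phi$, and set
$$x_i=\phi_i+\sigma\xi,\qquad\sigma=\frac{\varepsilon}{32\mu\sqrt{\log F}}.$$
Each coordinate of $\sigma G\xi$ has standard deviation at most $\varepsilon/(4\sqrt{\log F})$. Hence $x_i\in X_{e_i}(G,\varepsilon)$ with probability at least $1-2/F$.

Given $\Phi$, let $\mathcal D$ be the first member of the class maximising $F^{-1}\sum_i\Pr_\xi[\mathcal D(x_i)=e_i]$. This success probability, averaged over $\Phi$, is at least $1/3$. The $x_i$ have a common marginal law. If each is replaced by a sample from that law independent of $\mathcal D$, the average success probability is at most $1/F$. Data processing and convexity of relative entropy therefore give
$$\frac1F\sum_i\mathrm I(\mathcal D;x_i)\ge\tfrac13\log F-\log2 .$$

The Gaussian strong data processing inequality states that $\mathrm I(\mathcal D;X)\le r^2\,\mathrm I(\mathcal D;Y)$ whenever $\mathcal D-Y-X$ is a Markov chain and the coordinate pairs of $(X,Y)$ are independent and jointly Gaussian with correlation $r$ (Polyanskiy and Wu, 2024, Chapter 33). For $(x_i,\phi_i)$ we have $r^2=1/(1+\sigma^2)$. Since the $\phi_i$ are independent,
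$$P\log2\ge\sum_i\mathrm I(\mathcal D;\phi_i)\ge F(1+\sigma^2)\big(\tfrac13\log F-\log2\big).\qquad∎$$

**Remark 10 (Provenance).** The information argument in (b) follows the memorisation bounds of Brown et al. (2021) and Feldman et al. (2025). We add the reduction from an arbitrary readout, and part (a), which attains this random-noise bound against all admissible noise.

## 5 A readout can certify a short tag

The network of Theorem 9 has few weights but about $\varepsilon F$ neurons. To reduce the width we must find the occupied groups without testing each one. We assign a short codeword to every group and alter the readout so that (1) protects these codewords.

**Lemma 11 (Tag code).** Let $\Gamma\ge2$ be an integer and $\gamma=1/\Gamma$. There are words $\zeta_q\in\{\pm1\}^D$, $q\in\mathbb F_2^m$, with the following properties.

- Each coordinate is a character of $q$.
- For $q\ne q'$, we have $|\langle\zeta_q,\zeta_{q'}\rangle|\le\gamma D$.
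- Given $z\in\{\pm1\}^D$, a circuit outputs a list containing every $q$ with $\langle\zeta_q,z\rangle\ge\gamma D/2$.

The length $D$ and the circuit size can both be bounded by $2^{O(\sqrt{m\log\Gamma})}\Gamma^{O(1)}$ at constant depth. Alternatively, length, size and depth can all be bounded by $(m\Gamma)^{O(1)}$.

*Proof.* We concatenate a Reed–Solomon code with a Hadamard code, as in Alon et al. (1992). For an integer $r\ge1$, let $Q$ be the least power of two that is at least $\max(2^{m/r},512r\Gamma^4)$. Choose an injective $\mathbb F_2$-linear map $q\mapsto p_q$ into the polynomials of degree less than $r$ over $\mathbb F_Q$. Identify field elements with bit vectors and set
$$\zeta_q(t,u)=(-1)^{\langle u,p_q(t)\rangle},\qquad t,u\in\mathbb F_Q .$$
Thus $D=Q^2$. The normalised inner product of two distinct words is the fraction of points at which their polynomials agree. This is at most $r/Q\le\gamma$.

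Given $z$, define
$$\hat z_t(y)=\frac1Q\sum_uz(t,u)(-1)^{\langle u,y\rangle},\qquad L_t=\{y:\hat z_t(y)\ge\gamma/4\}.$$
Parseval's identity gives $|L_t|\le16\Gamma^2$. Counting gates compute and enumerate these lists in constant depth and size $Q^{O(1)}$. If $\langle\zeta_q,z\rangle\ge\gamma D/2$, the average of $\hat z_t(p_q(t))$ is at least $\gamma/2$. So $p_q(t)\in L_t$ for at least $\gamma Q/4$ values of $t$.

For constant depth, divide $\mathbb F_Q$ into equal blocks whose size is the power of two in $[4r\Gamma,8r\Gamma)$. Some block contains $r$ of these values of $t$. Interpolate for every block, every $r$ points in it, and every choice of list positions at those points, using zero for a vacant position. There are at most $Q(8e\Gamma)^r(16\Gamma^2)^r$ choices. Interpolation at fixed points and recovery of $q$ are $\mathbb F_2$-linear, so parity gates suffice. Take $r=\lceil\sqrt{m/\log_2\Gamma}\rceil$.

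For the alternative bound, take $r=m$. Given $n$ distinct points in $\mathbb F_Q^2$, the algorithm of Guruswami and Sudan (1999) finds every polynomial of degree less than $r$ through more than $\sqrt{rn}$ of them, in time polynomial in $n$ and $Q$. Here $n\le16\Gamma^2Q$ and $\gamma Q/4>\sqrt{rn}$. ∎

From now on $\lambda\ge1$ is a desired factor of error reduction, and
$$\Gamma=\lceil24(J+1)\lambda\rceil.$$
We write $\Lambda=2^{C\sqrt{m\log\Gamma}}\Gamma^C$ for the constant-depth version, and $\Lambda=(m\Gamma)^C$ for the version of depth at most $\Lambda$. In both, $C$ is large enough that $\Lambda\ge JD\Gamma$. A group is named by its least element, and $H(j)$ denotes the group containing $j$.

**Proposition 12 (Tags give resets).** Let $\mu(G_0,\Phi)\le\mu_0$. Divide the complete groups into $N$ *buckets*, each consisting of at least $JD\Gamma$ consecutive groups. Suppose that for each bucket $B$ and each $T\in\mathcal T$ there is a linear map $Y_{B,T}:\mathbb R^d\to\mathbb R^D$ with

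$$\big\|Y_{B,T}\phi_j-\theta_{B,j}\,\chi_T(j)\,\zeta_{H(j)}\big\|_\infty\le\gamma\qquad(j\in[F]), \tag{4}$$

where $\theta_{B,j}\in\{0,1\}$ and $\theta_{B,j}=1$ for $j\in B$. Then some readout $G$ satisfies
$$\mu(G,\Phi)\le(J+2)\mu_0+\varepsilon/\lambda$$
and has an $\varepsilon$-reset, into any character code, with $\widetilde O(d+N\Lambda)$ neurons. The same bound holds for its weights, apart from those computing the maps $Y_{B,T}$.

*Proof.* *Step 1: the readout.* We specify pairs $(a,t_a)$, with $a\in\mathbb R^F$ and $t_a$ a linear functional, of two kinds.

- **Group pairs.** For $H\subset B$ and $T\in\mathcal T$, take $a=\chi_T\mathbf 1_H$ and $t_a=\zeta_H^\top Y_{B,T}/D$.
- **Check pairs.** Fix a set $T_*$ of $s+1$ low bits. For each $(B,T,u)$, with $u$ a tag coordinate, reserve $\Gamma$ groups of $B$, using no group twice. With $V$ their union, take $a=\gamma\chi_{T_*}\mathbf 1_V$ and $t_a=\gamma e_u^\top Y_{B,T}$.

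The vectors $a$ are mutually orthogonal. Each has $\|a\|_1=k$, and the nonzero entries of $a/\|a\|_2^2$ have magnitude $1/k$. Each feature belongs to at most $J+1$ of their supports. By (4) and Lemma 11,
$$|t_a\phi_j-a_j|\le3\gamma\qquad\text{for all }a,j.$$
Indeed, the error is at most $2\gamma$ for a group pair and at most $\gamma(1+\gamma)+\gamma$ for a check pair. Define
$$G=G_0+\sum_a\frac a{\|a\|_2^2}\,(t_a-a^\top G_0).$$
Orthogonality gives $a^\top G=t_a$ for every pair. Also $|(t_a-a^\top G_0)\phi_j|\le3\gamma+k\mu_0$, so
$$\mu(G,\Phi)\le\mu_0+\frac{J+1}k(3\gamma+k\mu_0)\le(J+2)\mu_0+\varepsilon/\lambda .$$

*Step 2: what the promise implies.* Let $x\in X_b(G,\varepsilon)$ and fix a bucket $B$. By (1), $|t_ax-a^\top b|\le1/4$. The check pairs give
$$\|Y_{B,T}x\|_\infty\le s+\Gamma/4\le\Gamma .$$
Expand the indicator of the low-bit conditions of a pattern $\pi$ as $\sum_Tf_{\pi,T}\chi_T$. Then $\sum_T|f_{\pi,T}|=1$. Put $y_\pi=\sum_Tf_{\pi,T}Y_{B,T}x$. For every $H\subset B$ that satisfies the high-bit conditions of $\pi$, the group pairs give

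$$\tau_{H,\pi}(x)=\langle\zeta_H,y_\pi\rangle/D,\qquad\|y_\pi\|_\infty\le\Gamma. \tag{5}$$

Write $y$ for the vector belonging to the empty pattern. Every occupied group in $B$ has $\langle\zeta_H,y\rangle/D\ge3/4$.

*Step 3: candidates.* A ReLU network is continuous, so it cannot simply round $y$ to bits. Instead, divide $[-\Gamma,\Gamma]$ into $M=4D\Gamma$ equal intervals. For interval $w$, let $z^w_u$ be $-1$ if $y_u$ lies below it, $+1$ if $y_u$ lies above it, and linear in $y_u$ within it. Then
$$\frac1M\sum_wz^w=\gamma y.$$
Each $y_u$ lies in the interior of at most one interval, so at most $D$ of the vectors $z^w$ fail to be sign vectors.

For an occupied $H$, the average of $\langle\zeta_H,z^w\rangle/D$ is at least $3\gamma/4$. The exceptional vectors contribute at most $D/M=\gamma/4$. Some sign vector $z^w$ therefore has correlation at least $\gamma/2$ with $\zeta_H$.

Run the network for Lemma 11 on every $z^w$. The resulting candidates lie in $[0,1]^m$ and include the exact name of every occupied group in $B$.

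*Step 4: verification.* Other candidates may be wrong or fractional. For a candidate $q$, set
$$\omega=\operatorname{ReLU}\Big(1-4\sum_l\min(q_l,1-q_l)\Big),\qquad\bar q_l=\psi(q_l).$$
If $\omega>0$, then $\bar q$ is Boolean. If $q$ is Boolean, then $\omega=1$ and $\bar q=q$.

From $\bar q$, circuits compute $\zeta_{\bar q}$ and a flag $v_\pi$. The flag says that $\bar q$ names a group of $B$ satisfying the high-bit conditions of $\pi$. Next compute
$$\tilde\tau_\pi=\frac1D\sum_u\big(|y_\pi(u)+\Gamma\zeta_{\bar q}(u)|-\Gamma\big).$$
For Boolean $\bar q$ this equals $\langle\zeta_{\bar q},y_\pi\rangle/D$, by the bound in (5). The candidate casts the vote
$$\operatorname{ReLU}\big(\omega+v_\pi+\psi(\tilde\tau_\pi)-2\big).$$

A positive vote requires $\omega>0$, hence Boolean $\bar q$ and $v_\pi=1$. By (5) it then requires $\tau_{H,\pi}(x)>1/4$ for the named group, so $\beta_\pi(b)=1$. Conversely, an active feature in $B$ that matches $\pi$ produces a vote equal to $1$.

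Sum all votes over all buckets. Add $\psi(\tau_{H,\pi}(x))$ for the incomplete group, if there is one, and apply $\psi$. The result is exactly $\beta_\pi(b)$, and Lemma 7 completes the reset. Each bucket has size polynomial in $m$, $\Gamma$ and the size in Lemma 11, hence at most $\Lambda$. Outside the list decoder the depth is constant. ∎

## 6 Resets of width $\widetilde O(d)$

### 6.1 Every near-floor code reaches nearly quadratic load

**Theorem 13 (Arbitrary codes).** Let $\Phi$ have a readout of cross-talk at most $\mu_0$, where $\mu_0\ge d^{-1/2}$. For every $\lambda\ge1$, it has a readout $G$ with
$$\mu(G,\Phi)\le\widetilde O(\mu_0)+\varepsilon/\lambda$$
that admits an $\varepsilon$-reset with $\widetilde O(d+\Lambda F\mu_0^2)$ neurons. The output code is $\Psi$ with its columns permuted.

In particular, let $\mu_0=\widetilde O(d^{-1/2})$ and let $\lambda$ be polylogarithmic. Then $\widetilde O(d)$ neurons suffice for $F\le d^2$ at polylogarithmic depth, and for $F\le d^2e^{-O(\sqrt{\log d\log\log d})}$ at constant depth.

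*Proof.* Call the given readout $G_0$, and put
$$n_0=\Big\lfloor\frac{c\gamma^2}{k\mu_0^2\log F}\Big\rfloor .$$
If $n_0<JD\Gamma$, then $\varepsilon\le1/k=\widetilde O(\Lambda\mu_0^2)$, and Proposition 8 proves the claim with $G=G_0$.

Otherwise, since $kn_0\le d<F$, we can divide the complete groups into buckets of between $n_0$ and $2n_0$ groups. There are $O(F\mu_0^2\Gamma^2\log F)$ buckets, each with at most $n=2kn_0$ features. It remains to construct the maps in (4).

Subtract the mean row from each row of $G_0$, and call the result $G_1$. The matrix $E=G_1\Phi-I$ has entries of magnitude at most $3\mu_0$, and each of its columns sums to $-1$. Rename the features by a uniformly random permutation. Using the new names, define
$$Y_{B,T}=\sum_{i\in B}\chi_T(i)\,\zeta_{H(i)}\,e_i^\top G_1 .$$
Take $\theta_{B,j}=\mathbf 1\{j\in B\}$. Coordinate $u$ of the error in (4) is
$$\sum_{i\in B}\chi_T(i)\,\zeta_{H(i)}(u)\,E_{ij}.$$

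Fix $B,T,u$ and an original feature. This error is the difference of two sums, each sampled without replacement from that feature's column of $E$, with at most $n$ terms in total. Hoeffding's inequality holds for such samples (Hoeffding, 1963). With probability at least $1-F^{-3}$, the error has magnitude at most
$$n/F+C\mu_0\sqrt{n\log F}\le\gamma,$$
provided $c$ is small. There are at most $F$ triples $(B,T,u)$, because each bucket has at least $JD$ features. So some permutation satisfies all the conditions. Apply Proposition 12, enlarging the constant in $\Lambda$. ∎

### 6.2 Designed codes have no polynomial ceiling

**Theorem 14 (Exact reset at any polynomial load).** There is $\delta=\delta(s,A)>0$ such that, for all $F$ and $\varepsilon$ in our range, there are a unit-norm code $\Phi$ of coherence $O(\mu_*)$, a readout $G$ with
$$\mu(G,\Phi)\le\widetilde O(d^{-1/2})+\varepsilon d^{-\delta},$$
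and a constant-depth ReLU network $\mathcal R$ with $\widetilde O(d)$ weights, such that for every $s$-sparse $b$,
$$\|Gx-b\|_\infty\le\varepsilon\quad\Longrightarrow\quad\mathcal R(x)=\Phi b .$$
In particular, the readout is near-floor at tolerance $\varepsilon=d^{-1/2+\delta}$.

*Proof.* Take $\lambda=d^\delta$ and use the constant-depth tag code. Since $m=O(\log d)$ and $\Gamma\le d^{2\delta}$, a small enough $\delta$ gives $JD\Gamma\le\Lambda\le d^{1/4}$. There are at least $\sqrt d$ complete groups, so they can form a single bucket.

Each function $j\mapsto\chi_T(j)\zeta_{H(j)}(u)$ is a character of $\mathbb F_2^m$. Use these $JD$ characters as the first rows of a character code $\Phi$, and draw the other rows at random. The prescribed rows contribute at most $d^{-3/4}$ to any inner product. Hence some draw has $\mu(\Phi^\top,\Phi)=O(\mu_*)$.

Condition (4) holds with no error and with every $\theta_{B,j}=1$: the map $Y_{B,T}$ selects $D$ coordinates and multiplies them by $\sqrt d$. Apply Proposition 12 with $G_0=\Phi^\top$ and output code $\Phi$. ∎

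The generic robust threshold reset conjecture of Borobia et al. (2026) asks for a code, an input readout, a module of width $\widetilde O(d)$ and a scoring map. From readout error $K\sqrt{d/F}\,s^{-1/4}$, the module must produce a composable state whose active scores are at least $3/4$ and whose other scores are at most $1/4$.

Composability is not formalised there. We require the output to be the exact input codeword, and to lie well inside the tolerance of the same readout.

**Corollary 15 (The reset conjecture).** For every $s$ there are $c,C,K>0$ with the following property. Let $d\ge2$ and $d<F\le cd^2/\log^Cd$, and put $\varepsilon=K\sqrt{d/F}\,s^{-1/4}$. There are $\Phi$, $G$ and a constant-depth ReLU module $\mathcal R$ of width $\widetilde O(d)$ such that every $x\in X_b(G,\varepsilon)$ satisfies
$$\mathcal R(x)=\Phi b,\qquad\|G\mathcal R(x)-b\|_\infty\le\varepsilon/\log d\le1/4 .$$

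*Proof.* Take $K=2^{-s-3}$ and $A=2$. Choose $c$ small enough that the range of $F$ is empty unless $d$ is large. Since $\varepsilon=\Omega(d^{-1/2}\log^{C/2}d)$, Theorem 14 gives $s\,\mu(G,\Phi)\le\varepsilon/\log d$ for large $C$. Use $G$ as both input readout and scoring map. ∎

The same module can also compute. Thus a near-floor linear interface is compatible with quadratic capacity, even under adversarial errors.

**Corollary 16 (Robust computation).** Take $\Phi$ and $G$ from Theorem 14. Let $\mathcal C:\{0,1\}^F\to\{0,1\}^F$ be a layer of two-input AND and OR gates. A constant-depth network with $\widetilde O(d+\sqrt F)$ neurons maps all of $X_b(G,\varepsilon)$ to $\Phi\,\mathcal C(b)$, whenever $b$ and $\mathcal C(b)$ are $s$-sparse.

*Proof.* The reset provides the list of active names. Give an AND gate on $i,j$ the key $(i,j)$, and give an OR gate the keys $(i,i)$ and $(j,j)$. A gate fires exactly when one of its keys consists of active names. There are at most $2F$ keys. We may discard those belonging to more than $s$ gates.

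A random linear map $\mathbb F_2^{2m}\to\mathbb F_2^{m+2}$ gives a particular key an address of its own with probability at least $1/2$. So there are $m+2$ maps such that every key has its own address under at least one. In a table for each map, store these keys and the names of their gates.

Arrange one bit of a table as a matrix $V$ with both dimensions $O(\sqrt F)$. If $e,e'$ are the one-hot encodings of the two halves of an address, the stored bit is
$$\sum_u\operatorname{ReLU}\big(e_u+(Ve')_u-1\big).$$
Look up every ordered pair of active names and compare it with the stored key. This gives the signature of $\mathcal C(b)$, and Lemma 7 gives the output. ∎

These networks can be chained to any depth. If $s\,\mu(G,\Phi)\le\varepsilon/2$, an adversary may add any $\xi$ with $\|G\xi\|_\infty\le\varepsilon/2$ between stages without changing the result.

## 7 Background and related work

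### 7.1 Computation in superposition

Borobia et al. (2026) is the closest work and supplies the question. The duality step in Theorem 5 parallels their collision certificates, applied to two readouts at once.

The correction layer of Hänni et al. (2024) has tolerance of order $d^{1/4}/\sqrt F$, up to logarithms, and succeeds with high probability. At $\widetilde O(d)$ neurons, Proposition 8 gives tolerance $d/F$ for all inputs. This is larger throughout $F\ll d^{3/2}$, although it uses more layers.

Adler and Shavit (2024) obtain width $\widetilde O(\sqrt F)$ for exactly encoded inputs, and their parameter-counting model is the one we use. Corollary 16 adds worst-case error tolerance to their width bound.

Garg et al. (2026), Ivanitskiy et al. (2026) and Li et al. (2026) bound the dimension needed when each feature or gate has its own readout unit. Our question concerns modules too small to contain those units.

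### 7.2 Sketching and coding

Detection is related to sketching $\|Gx\|_\infty$ for all $x$. Li, Wang and Woodruff (2019) prove for-all subspace sketch lower bounds at constant distortion, and Woodruff and Yasuda (2022) prove an $\Omega(d^2)$ bound at any finite distortion. Theorem 5 treats a promise problem with gap about $1/\varepsilon$, for Gaussian and smoothed matrices.

Identifying sparse coordinates from bucketed codewords is a sparse-recovery technique (Gilbert et al., 2012). The tag code is classical, as is square-root table lookup in threshold circuits. The additional idea in Proposition 12 is to alter the readout so that its ordinary error promise certifies the tags.

## 8 Limitations

1. **Constant sparsity.** The logarithmic exponents depend on $s$, and the constants are not intended for practical widths.
2. **Worst-case inputs.** Theorem 5 does not exclude cheaper correction of a particular noise distribution. It is therefore not a converse to the probabilistic theorem of Hänni et al., although the exponent agrees.
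3. **Finite descriptions.** The lower bounds count bits. Remark 2 transfers them to real weights with a loss depending on depth and weight magnitude.
4. **Two tolerance questions remain.** We have not optimised $\delta$ in Theorem 14. We also do not know whether Theorem 9's tolerance $\sqrt{d/F}$, with near-floor cross-talk on an i.i.d. code, can be attained with $\widetilde O(d)$ neurons at every load.

## 9 Discussion

**The two capacity exponents occur in one model.** With the task and the budget held fixed, $d^{3/2}$ is the limit for a generic readout and $d^2$ is the limit for a generic code. Error correction itself imposes neither limit.

**The readout with the least cross-talk can be a poor choice.** The calibrated pseudoinverse minimises mean-square cross-talk. For an i.i.d. code and $\varepsilon F\gg d\log d$, its reset needs $\widetilde\Omega(1/\varepsilon)$ times as many weights as the reset of another readout with cross-talk of the same order. A constant-factor change in cross-talk can thus buy a polynomial saving in correction. The saving comes from structure in short sums of readout rows, which a cross-talk ratio does not measure.

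## References

- M. Adler and N. Shavit (2024). On the complexity of neural computation in superposition. arXiv:2409.15318.
- N. Alon, O. Goldreich, J. Håstad and R. Peralta (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3.
- H. Borobia, E. Seguí-Mas and G. Tormo-Carbó (2026). Near-floor geometry is generic: leverage dispersion in trained overcomplete codes. arXiv:2605.01192.
- G. Brown, M. Bun, V. Feldman, A. Smith and K. Talwar (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? arXiv:2012.06421.
- S. Dasgupta and A. Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- V. Feldman, G. Kornowski and X. Lyu (2025). Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
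- N. Garg, J. Kleinberg and K. Peng (2026). How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.
- A. Gilbert, Y. Li, E. Porat and M. Strauss (2012). Approximate sparse recovery: optimizing time and measurements. *SIAM Journal on Computing* 41.
- V. Guruswami and M. Sudan (1999). Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45.
- K. Hänni, J. Mendel, D. Vaintrob and L. Chan (2024). Mathematical models of computation in superposition. arXiv:2408.05451.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- M. Ivanitskiy, J. Jasper, E. King and D. Mixon (2026). Towards a mathematical theory of superposition. arXiv:2608.27540.
- X. Li, L. Lin, D. Shi, J. Jiang, J. Gao and A. Han (2026). The ball and the box: two geometries of computation in superposition. arXiv:2610.11744.
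- Y. Li, R. Wang and D. Woodruff (2019). Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.
- Y. Polyanskiy and Y. Wu (2024). *Information Theory: From Coding to Learning*. Cambridge University Press.
- D. Woodruff and T. Yasuda (2022). High-dimensional geometric streaming in polynomial space. arXiv:2204.03790.
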